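# The shortest confidence intervals that convex optimization can certify in constrained inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the shortest confidence intervals that optimization-based methods can deliver for a linear functional in a Gaussian inverse problem with convex constraints. The methods compared must have finite-sample coverage under every convex constraint set. They may simulate and calibrate in any way, but they reach the model through at most $N$ convex programs. When length is averaged over a prior, the optimum is the confidence level times the mean width of the identified interval *at the posterior mean*. This holds up to small changes in the noise and confidence levels and a factor $1+O(\sqrt{\log N}/\delta)$, where $\delta$ is a margin measured in noise standard deviations. The order of this factor is sharp. A new interval attains the optimum with two convex programs, and its coverage does not depend on the prior. A prior-free version of the theorem determines the price of local adaptation for each given functional. Finally, we show that ideal Berger–Boos calibration can be longer than the new interval by a factor $\sqrt n$, and that a valid implementation of it can require exponentially many convex programs.

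**Key words.** uncertainty quantification, frequentist coverage, strict bounds, modulus of continuity, oracle complexity

## 1. Introduction

Let $y=Kx^*+\varepsilon$, where $K\in\mathbb R^{n\times p}$ is known, $\varepsilon\sim\mathcal N(0,I)$, and $x^*$ belongs to a known convex set $\mathcal X$. No rank condition is placed on $K$. Given a linear functional $\varphi$ and $\alpha\in(0,1)$, we want an interval $\mathcal I$ with
$$
\mathbb P_{x^*}\big(\varphi(x^*)\in\mathcal I\big)\ge1-\alpha\qquad\text{for every }x^*\in\mathcal X. \tag{1.1}
$$
In ill-posed problems, such intervals are usually built by solving convex programs over $\mathcal X$. Some methods solve two programs, and others solve tens of thousands. This paper asks what the additional programs can buy, and which interval is best.

### 1.1. Context and related work

Strict bounds [20] optimize $\varphi$ over a confidence region for $x^*$. Burrus [6] proposed a shorter interval, which compares the constrained log-likelihood ratio (LLR) $\lambda(\mu,y)$ for the hypothesis $\varphi(x^*)=\mu$ with a $\chi^2_1$ quantile. Batlle et al. [2] showed that this interval can undercover.

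Stanley et al. [18] repair it using the device of Berger and Boos [4]. Let $Q_x$ be the null quantile function of the LLR at $x$, fix $\eta\in(0,\alpha)$, and put $\mathcal B_\eta=\{x\in\mathcal X:\|y-Kx\|^2\le\chi^2_{n,\eta}\}$. Their sliced construction accepts $\mu$ when
$$
\lambda(\mu,y)\le\sup\{Q_x(1-\alpha+\eta):x\in\mathcal B_\eta,\ \varphi(x)=\mu\}. \tag{1.2}
$$
We call the convex hull of the accepted values the *ideal Berger–Boos interval*. In [18] the supremum is approximated by sampling, with a guarantee in the limit of many samples. Zhao [22] bounds the number of simulations needed to calibrate a fixed statistic reliably. Calibrations that exploit conic or polyhedral structure appear in [1, 3, 10].

Optimality results are mostly available for worst-case length [11], for length at one parameter or on one convex subclass [7], or for particular shape constraints [9]. Schafer and Stark [17] optimize expected size numerically.

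The closest construction to ours is the prior-optimized interval of Stanley, Patil and Kuusela [19], which fixes dual variables before seeing the data. Ignatiadis and Wager [13] choose an affine estimator using a pilot fit and obtain asymptotic coverage. We use Gaussian data splitting [14, 16]. Learning an alternative on one part of the data is also the principle behind universal inference [21]. Our lower bound starts from a resisting-oracle argument in the tradition of Nemirovski and Yudin [15].

### 1.2. Our approach and contributions

Each solved convex program yields a supporting halfspace of the model, that is, a dual certificate. Our approach is to study the certificates a method finds, whatever it then does with them.

1. We choose two certificates at the posterior mean and evaluate them on independent data. The resulting interval satisfies (1.1), and its average length is bounded by an explicit quantity (Theorem 3.1).
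2. We show that every valid method must find two nearly tight certificates, and that slightly more data suffice to identify them (Theorem 4.2). This reduction holds at every parameter with a given margin.
3. We deduce matching upper and lower bounds on the optimal length, model by model and prior by prior (Theorem 4.1). The same bounds decide which length profiles are attainable (Corollary 4.3).

Section 2 defines the class of methods, Section 3 constructs the interval, and Section 4 states the optimality theory. Section 5 covers implementation, and Section 6 works out three examples. Proofs are in the appendices.

## 2. Statistical preliminaries

The problem depends on $x$ only through $(\theta,\mu)=(Kx,\varphi(x))$. We therefore work with the set
$$
\mathcal M=\{(Kx,\varphi(x)):x\in\mathcal X\}\subset\mathbb R^n\times\mathbb R .
$$
A *model* is a nonempty closed convex subset of $\mathbb R^n\times\mathbb R$ that contains no half-line in the direction $(0,\pm1)$. Closedness is automatic for polyhedral $\mathcal X$, and the last condition says that $\varphi$ is bounded when $Kx$ is known. Every model comes from an inverse problem: take $\mathcal X=\mathcal M$, $K=[I\ \,0]$, and let $\varphi$ be the last coordinate.

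Let $\Theta$ be the projection of $\mathcal M$ on $\mathbb R^n$, and let $\mathbb B$ be the closed unit ball. An observation of *precision* $t$ has law $\mathcal N(\theta,I/t)$, so $y$ has precision one. We write $\bar\Phi$ for the standard normal tail and define $z_a$ by $\bar\Phi(z_a)=a$.

**The modulus.** Let $L_r(\theta)$ and $U_r(\theta)$ be the least and greatest $\mu$ such that $(\theta',\mu)\in\mathcal M$ for some $\theta'\in\theta+r\mathbb B$. Put
$$
\omega_r(\theta)=U_r(\theta)-L_r(\theta).
$$
Thus $\omega_0(\theta)$ is the width of the identified interval, and $\omega_r$ is a local form of the modulus in [7, 11]. It is finite, nonnegative and jointly concave on $\Theta\times[0,\infty)$. In particular,
$$
\omega_{r'}(\theta)\le(r'/r)\,\omega_r(\theta)\qquad(r'\ge r>0). \tag{2.1}
$$

For a prior $\pi$ on $\Theta$, let $m_t$ be the posterior mean of $\theta$ given an observation of precision $t$. It lies in every convex set that carries $\pi$. The central quantity is
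$$
\Omega_\pi(t,r)=\mathbb E\,\omega_r(m_t),\qquad \Omega_\pi(t)=\Omega_\pi(t,0). \tag{2.2}
$$
By Jensen's inequality, it is nonincreasing in $t$. It lies between the mean modulus at the truth and the modulus at the prior mean, when the latter exists.

**Certificates.** An affine function $g$ on $\mathbb R^n$ is a *lower certificate* if $g(\theta)\le\mu$ for all $(\theta,\mu)\in\mathcal M$. An *upper certificate* satisfies the reverse inequality. We write $\|g\|$ for the Euclidean norm of the gradient of $g$.

**Lemma 2.1.** *If $\operatorname{dist}(m,\Theta)<r$, there are a lower certificate $g^-$ and an upper certificate $g^+$, Borel in $m$, such that*
$$
g^-(m)-r\|g^-\|=L_r(m),\qquad g^+(m)+r\|g^+\|=U_r(m).
$$

We call these the *optimal certificates at $(m,r)$*. Ties are resolved by taking the least gradient norm.

**Definition 2.2 (methods and budgets).** A *method* assigns to every model $\mathcal M$ an interval $\mathcal I(\mathcal M,y,\xi)$, measurable in the data $y$ and an independent random seed $\xi$.

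- It is *valid* if $\mathbb P_\theta(\mu\in\mathcal I(\mathcal M,y,\xi))\ge1-\alpha$ for every model and every $(\theta,\mu)\in\mathcal M$.
- It has *budget* $N$ if, for each $(\mathcal M,y,\xi)$, there is a list of at most $N$ closed halfspaces $H_j\supseteq\mathcal M$, measurable in $(y,\xi)$, such that
$$
\mathcal I(\mathcal M',y,\xi)=\mathcal I(\mathcal M,y,\xi)\quad\text{for every model }\mathcal M'\text{ with }\mathcal M\subseteq\mathcal M'\subseteq\textstyle\bigcap_jH_j .
$$

The halfspaces are the method's evidence about the model. When Lagrange multipliers exist, the optimal value of a convex program in $(Kx,\varphi(x))$ is certified by one halfspace. The same is true of a membership test or a projection onto $\mathcal M$. So strict bounds with a fixed convex noise set have budget two, as do affine intervals with fixed weights. Each LLR evaluation costs two, whether its data are observed or simulated.

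Queries may be adaptive, and all other computation is free. A method may also have built-in priors, weights or noise sets tuned to the model of interest.

**Definition 2.3 (margin).** For $\delta>0$, a point $\theta$ has *margin* $\delta$ if $(\theta+\delta\mathbb B)\times\{\mu\}\subseteq\mathcal M$ for some $\mu$. These points form a convex set $\Theta^\delta$.

Ill-posed models are often thin, so that $\Theta^\delta$ is empty. A margin appears once the forward model is allowed an error of norm at most $\delta$. This replaces $\mathcal M$ by
$$
\mathcal M+(\delta\mathbb B\times\{0\}). \tag{2.3}
$$
In (2.3), every point of the original $\Theta$ has margin $\delta$, and the identified width is the original $\omega_\delta$. With $\delta=1$, the permitted error is one noise standard deviation in total over all $n$ coordinates.

**Lemma 2.4.** *Let $\theta\in\Theta^\delta$. Then $\omega_r(\theta)\le(1+r/\delta)\,\omega_0(\theta)$ for all $r\ge0$. Moreover, any lower and upper certificates satisfy*
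$$
g^+(\theta)-g^-(\theta)\ge\max\big\{\omega_0(\theta),\ \delta(\|g^-\|+\|g^+\|)\big\}.
$$

## 3. Interval construction methodology

Fix a prior $\pi$ and $t\in(0,1)$, and put $r=z_{\alpha/2}/\sqrt{1-t}$. The *posterior-optimized interval* is computed in three steps.

1. **Split the data.** Draw $\xi\sim\mathcal N(0,I)$ and set
$$
y_1=y+\sqrt{(1-t)/t}\;\xi,\qquad y_2=y-\sqrt{t/(1-t)}\;\xi .
$$
These are independent observations of precisions $t$ and $1-t$.

2. **Choose the certificates.** Compute the posterior mean $m_t$ from $y_1$, and the optimal certificates $g^\pm$ at $(m_t,r)$.

3. **Evaluate them.** Report
$$
\big[\,g^-(y_2)-r\|g^-\|,\ \ g^+(y_2)+r\|g^+\|\,\big], \tag{3.1}
$$
which is empty if the endpoints cross.

If $\operatorname{dist}(m_t,\Theta)\ge r$, report $\mathbb R$ instead. This never happens when $\pi$ is carried by $\Theta$.

**Theorem 3.1 (coverage and length).** *The posterior-optimized interval is a valid method with budget two. For every model and every prior on $\Theta$,*
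$$
\int\mathbb E_\theta|\mathcal I|\,d\pi(\theta)\le\kappa_\alpha\,\Omega_\pi(t,r),\qquad \kappa_\alpha=1+\frac{\alpha}{2z_{\alpha/2}^2}.
$$

No margin is needed here, and the constant does not depend on $n$, $p$ or the conditioning of $K$. At the 95% level, $\kappa_\alpha<1.01$.

The posterior mean enters for a simple reason. Once the certificates are chosen, the expected distance between the endpoints is affine in $\theta$. Its posterior expectation is therefore its value at $m_t$.

**Remark 3.2.** Using the prior mean $\bar\theta$ and the unsplit data gives the prior-optimized interval of [19], whose mean signed length is $\omega_{z_{\alpha/2}}(\bar\theta)$. By Jensen's inequality and (2.1), our average length is at most $\kappa_\alpha/\sqrt{1-t}$ times this. It can be smaller by a power of $n$ (Section 6.2).

## 4. Theoretical justification

Throughout this section, $N\ge2$, $\delta>0$, $\epsilon\in(0,1)$ and $0<\beta\le\frac12\min(\alpha,1-\alpha)$. We put
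$$
\Lambda=1+\frac{C\sqrt{\log(N/\beta)}}{\epsilon\,\delta},
$$
where $C$ is an absolute constant. For a given model, let $\mathcal L_N(\pi)$ be the infimum of $\int\mathbb E_\theta|\mathcal I|\,d\pi$ over all valid methods with budget $N$.

**Theorem 4.1 (optimal length).** *For every model and every prior $\pi$ on $\Theta^\delta$,*
$$
\frac{1-\alpha-\beta}{\Lambda}\;\Omega_\pi(1+\epsilon)\ \le\ \mathcal L_N(\pi)\ \le\ (1-\alpha+2\beta)\,\Lambda\;\Omega_\pi(1-\epsilon).
$$
*The upper bound is achieved by a method with budget two.*

Apart from the change of precision, the theorem says the following.

- For fixed $\delta$, solving $N$ programs gains at most a factor of order $\sqrt{\log N}$ over solving two.
- If $\delta/\sqrt{\log N}\to\infty$, then $\beta$ and $\epsilon$ can tend to zero slowly, and both constants tend to $1-\alpha$.

The factor $1-\alpha$ comes only from the option of reporting the empty set at random. Without that device, the posterior-optimized interval loses at most this factor in the second regime.

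Applied to (2.3), the theorem covers every model and every prior, with $\Omega_\pi(\cdot,\delta)$ in place of $\Omega_\pi(\cdot)$.

The lower bound follows from a stronger statement that involves no prior.

**Theorem 4.2 (reduction to two certificates).** *Fix a model and a valid method $\mathcal I$ with budget $N$. There is a randomized rule that maps an observation of precision $1+\epsilon$ to a lower and an upper certificate such that*
$$
\mathbb E_\theta\big[g^+(\theta)-g^-(\theta)\big]\le\frac{\Lambda}{1-\alpha-\beta}\;\mathbb E_\theta|\mathcal I|\qquad\text{for every }\theta\in\Theta^\delta .
$$

Evaluating these certificates on a further observation of precision $\epsilon$, as in (3.1), gives a valid interval. By Lemma 2.4 and the proof of Theorem 3.1, its expected length is at most $\kappa_\alpha\big(1+z_{\alpha/2}/(\delta\sqrt\epsilon)\big)$ times the left side. So every valid method is matched, up to these factors and throughout $\Theta^\delta$, by an interval of the form (3.1).

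**Corollary 4.3 (attainable length profiles).** *Let $T\subseteq\Theta^\delta$ be nonempty and compact, and let $\ell:T\to(0,\infty)$ be continuous. Define*
$$
\rho_t=\sup_{\pi\text{ on }T}\frac{\Omega_\pi(t)}{\int\ell\,d\pi},\qquad
\mathcal R_N=\inf_{\mathcal I}\ \sup_{\theta\in T}\frac{\mathbb E_\theta|\mathcal I|}{\ell(\theta)},
$$
*where the infimum is over valid methods with budget $N$. Then*
$$
\frac{1-\alpha-\beta}{\Lambda}\,\rho_{1+\epsilon}\ \le\ \mathcal R_N\ \le\ (1-\alpha+2\beta)\,\Lambda\,\rho_{1-\epsilon}.
$$

When $\ell$ is the local modulus, $\mathcal R_N$ is the price of local adaptation for the functional at hand. The corollary identifies it with the largest ratio between the mean modulus at the posterior mean and the mean modulus at the truth.

The lower bounds rest on one observation: a method cannot exclude a point unless one of its halfspaces does.

**Lemma 4.4.** *Consider any method with budget $N$. Let $\theta\in\Theta$ and $\mu\in\mathbb R$, and let $\mathcal M'$ be the closed convex hull of $\mathcal M\cup\{(\theta,\mu)\}$. Then $\mathcal M'$ is a model, and*
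$$
\mathbb P_\theta\big(\mu\in\mathcal I(\mathcal M')\big)\le\mathbb P_\theta\big(\mu\in\mathcal I(\mathcal M)\big)+\mathbb P_\theta\big((\theta,\mu)\notin\textstyle\bigcap_jH_j\big),
$$
*where the $H_j$ form the list for $\mathcal M$. If the method is valid, the left side is at least $1-\alpha$.*

Our lower bounds use validity only on these one-point extensions. They therefore also apply, on polyhedral models, to methods that are valid only for polyhedra.

## 5. Implementation methodology

**The two programs.** For $\mathcal X=\mathbb R^p_+$ and $\varphi(x)=h^\top x$, the certificates are $g^\pm(\theta)=\langle v^\pm,\theta\rangle$, where
$$
v^-\in\operatorname*{argmax}_{K^\top v\le h}\ \langle v,m_t\rangle-r\|v\|,\qquad
v^+\in\operatorname*{argmin}_{K^\top v\ge h}\ \langle v,m_t\rangle+r\|v\| .
$$
Both are second-order cone programs.

**Approximate posterior means.** Coverage is unchanged if $m_t$ is replaced by any $\tilde m\in\Theta$ computed from $y_1$ and independent randomness. This allows an MCMC average or any regularized reconstruction. Sampling error thus affects only the length. If $\|\tilde m-m_t\|\le e$, the bound of Theorem 3.1 grows by at most a factor $(1+e/r)^2$ (Appendix A).

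**Removing the randomization.** Run the construction with $\alpha/2$ in place of $\alpha$, and keep the values covered with probability above $1/2$ over $\xi$. This is the majority vote of [12]. Markov's inequality shows that the resulting nonrandomized set has coverage $1-\alpha$, and that its Lebesgue measure is at most $2\,\mathbb E_\xi|\mathcal I|$.

## 6. Worked examples

### 6.1. A sum of nonnegative means

The first example shows that calibrating the LLR can be far from optimal, even with unlimited computation.

**Proposition 6.1.** *Let $K=I$, $\mathcal X=\mathbb R^n_+$ and $\varphi(x)=\sum_ix_i$. At $x^*=0$, the ideal Berger–Boos interval has expected length at least $(1-\alpha-o(1))\,n/\sqrt{2\pi}$, for any $\eta$. For fixed $t$, the posterior-optimized interval has average length $O(\sqrt n)$ under every prior, including the point mass at $0$.*

### 6.2. A cross-polytope

For $b,\delta>0$, let
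$$
\mathcal M=\{(\theta,\mu):\|\theta\|_1+\sqrt n\,|\mu|\le bn+\delta\sqrt n\},
$$
and let $\pi$ be uniform on $\{\pm b\}^n$. This prior is carried by $\Theta^\delta$. Since $\mathbb E\|m_t\|_1=bn\big(1-2\bar\Phi(b\sqrt t)\big)$, we have
$$
\Omega_\pi(t)=2\delta+4b\sqrt n\,\bar\Phi(b\sqrt t). \tag{6.1}
$$

For $b=2\sqrt{\log n}$, $\delta=1$ and $t=1/2$, Theorem 3.1 and Lemma 2.4 give average length $O(1)$. Any pair of fixed certificates has average gap at least $\omega_0(0)\ge2b\sqrt n$.

The case $b=1$ shows that Theorem 4.1 is sharp.

**Proposition 6.2.** *Let $b=1$.*

1. *If $\log N=o(\delta^2)$ and $\delta=o(\sqrt n)$, then $\mathcal L_N(\pi)=\big(4(1-\alpha)\bar\Phi(1)+o(1)\big)\sqrt n$.*
2. *If $N=2^{n+1}$, then $\mathcal L_N(\pi)\le2\delta+C_\alpha$, where $C_\alpha$ depends only on $\alpha$.*

*Hence the order $\sqrt{\log N}/\delta$ in the lower bound cannot be improved for $1\le\delta\le\sqrt n$.*

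**Remark 6.3 (the margin is needed).** Consider the model of all $((\theta,s/\sqrt n),\mu)$ with $|\theta_i|\le s_i$ and $\sum_is_i+\sqrt n|\mu|\le n$. Take $\theta$ uniform on $\{\pm1\}^n$ and $s=(1,\dots,1)$. This model is cut out by $2n+2$ halfspaces, so the proof of part 2 gives $\mathcal L_{2n+2}(\pi)=O(1)$. However, $\Omega_\pi(t,1)\ge4\sqrt n\,\bar\Phi(\sqrt t)$. Without a margin, a short list can thus reveal enough of the model to beat the modulus at the posterior mean.

### 6.3. A double cone

The ideal Berger–Boos interval is sometimes much shorter than (3.1). The next example shows what it can then cost to implement. No margin is involved.

**Proposition 6.4.** *Let $\mathcal M=\{(\theta,\mu):\|\theta\|+|\mu|\le\sqrt n\}$, let $\pi$ be uniform on the sphere of radius $\sqrt n$, and fix $\eta\in(0,\alpha)$. Suppose $N\le e^{n/10}$.*

1. *The ideal Berger–Boos interval has length $O_P(1)$ under $\pi$.*
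2. *$\mathcal L_N(\pi)\ge(1-\alpha-o(1))\sqrt n/5$.*
3. *Suppose a method with budget $N$ has length $o_P(\sqrt n)$ under $\pi$, and its interval lies within $o_P(\sqrt n)$ of the true value $0$. Then its coverage tends to zero along a sequence of one-point extensions of $\mathcal M$.*

Part 3 applies to any sampling scheme that reaches the model through LLR evaluations and membership tests. With at most $e^{n/10}$ certificates, such a scheme cannot both approximate (1.2) and retain coverage on all convex models.

## 7. Conclusion and future work

Among methods that use the model through convex programs, the attainable length is governed by the modulus at the posterior mean. Two programs attain it up to the factors in Theorem 4.1. For these methods, interval design reduces to estimating $Kx^*$ well enough to select two certificates.

The theory has three limits. The lower bound requires a margin. It does not cover methods that exploit an explicit algebraic description of $\mathcal X$. It also compares slightly different noise levels.

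Natural next steps are a version for Poisson counts and a numerical study on unfolding problems. It would also be useful to know whether the same quantity is a lower bound for all intervals that remain valid under sub-Gaussian noise.

## Appendix A. Proofs in Sections 2, 3 and 5

### A.1. Proof of Lemma 2.1

The set $\mathcal M+(r\mathbb B\times\{0\})$ is closed and convex, and it has the same recession cone as $\mathcal M$. Hence $L_r$ is convex and finite on $\Theta+r\mathbb B$, whose interior contains $m$.

Let $v$ be the subgradient of $L_r$ at $m$ with least norm. It is Borel in $m$, being the pointwise limit of the gradients of the Moreau envelopes of $L_r$. Put
$$
g^-(\theta)=L_r(m)+\langle v,\theta-m\rangle+r\|v\| .
$$
Let $u$ be a unit vector with $\langle v,u\rangle=\|v\|$. For $(\theta,\mu)\in\mathcal M$, we have $\mu\ge L_r(\theta+ru)\ge g^-(\theta)$. So $g^-$ is a lower certificate with the stated value. Replacing $\mu$ by $-\mu$ gives $g^+$. ∎

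We also record the converse, which is immediate from the definition of $L_r$. Every lower certificate satisfies
$$
g(\theta)-r\|g\|\le L_r(\theta)\quad\text{for all }\theta. \tag{A.1}
$$

### A.2. Proof of Lemma 2.4

Choose $\mu$ with $(\theta+\delta\mathbb B)\times\{\mu\}\subseteq\mathcal M$, and let $r>0$. If $(\theta+d,\mu')\in\mathcal M$ and $\|d\|\le r$, then $(\theta-\delta d/r,\mu)\in\mathcal M$. By convexity,
$$
\Big(\theta,\ \frac{\delta\mu'+r\mu}{\delta+r}\Big)\in\mathcal M .
$$
Taking $\mu'=L_r(\theta)$ and $\mu'=U_r(\theta)$ proves the first claim.

For the second, $g^-(\theta)\le L_0(\theta)$ and $g^+(\theta)\ge U_0(\theta)$. Optimizing each certificate over $\theta+\delta\mathbb B$ also gives
$$
g^-(\theta)+\delta\|g^-\|\le\mu\le g^+(\theta)-\delta\|g^+\|. \qquad∎
$$

### A.3. Proof of Theorem 3.1

**Coverage.** Fix $(\theta,\mu)\in\mathcal M$ and condition on $y_1$. Then $g^-(y_2)$ is Gaussian with mean $g^-(\theta)\le\mu$ and standard deviation $\|g^-\|/\sqrt{1-t}$. The lower endpoint therefore exceeds $\mu$ with probability at most $\alpha/2$. The upper endpoint is treated in the same way.

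**Budget.** List the halfspaces $\{g^-(\theta)\le\mu\}$ and $\{\mu\le g^+(\theta)\}$. Let $\mathcal M'\supseteq\mathcal M$ lie in both, and let $L'_r$ be its lower envelope. By (A.1),
$$
g^--r\|g^-\|\le L_r'\le L_r,
$$
with equality throughout at $m_t$. Thus $\nabla g^-\in\partial L'_r(m_t)\subseteq\partial L_r(m_t)$. The least-norm subgradient, and hence $g^-$, is unchanged. The same holds for $g^+$.

If $\operatorname{dist}(m_t,\Theta)\ge r$, list instead the halfspace that supports $\Theta$ at its nearest point to $m_t$. Every model inside that halfspace also yields $\mathbb R$.

**Length.** Write $z=z_{\alpha/2}$ and $s=\|g^-\|+\|g^+\|$, and let $W$ be the upper endpoint minus the lower endpoint. Given $y_1$ and $\theta\in\Theta$, the variable $W$ is Gaussian with mean
$$
M(\theta)=g^+(\theta)-g^-(\theta)+rs\ \ge\ rs
$$
and standard deviation at most $rs/z\le M(\theta)/z$. For a standard normal $Z$, the Mills ratio bound gives $\mathbb E(Z-z)_+\le\bar\Phi(z)/z$. Therefore
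$$
\mathbb E[W_+\mid y_1,\theta]\le M(\theta)+\frac{M(\theta)}{z}\,\mathbb E(Z-z)_+\le\kappa_\alpha M(\theta). \tag{A.2}
$$
The function $M$ is affine and determined by $y_1$. So $\mathbb E[M(\theta)\mid y_1]=M(m_t)$, which equals $\omega_r(m_t)$ by Lemma 2.1. ∎

**Approximate posterior means.** Suppose the certificates are optimal at $\tilde m\in\Theta$, with $\|\tilde m-m_t\|\le e$. Then $rs\le M(\tilde m)=\omega_r(\tilde m)$. Using (2.1),
$$
M(m_t)\le\omega_r(\tilde m)+es\le(1+e/r)\,\omega_{r+e}(m_t)\le(1+e/r)^2\,\omega_r(m_t).
$$

## Appendix B. Proofs in Section 4

### B.1. Proof of Lemma 4.4

Choose $\mu^*$ with $(\theta,\mu^*)\in\mathcal M$, and put $d=|\mu-\mu^*|$. Then $\mathcal M'$ lies in the model $\mathcal M+(\{0\}\times[-d,d])$, so it is a model.

On the event $(\theta,\mu)\in\bigcap_jH_j$, we have $\mathcal M\subseteq\mathcal M'\subseteq\bigcap_jH_j$, and the two intervals coincide. This proves the inequality. The last claim holds because $(\theta,\mu)\in\mathcal M'$. ∎

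### B.2. Two auxiliary results

The first is the limiting case of Borell's reverse hypercontractive inequality [5]. Let $Z,Z'$ be independent standard Gaussian vectors, and let $\rho,\tau>0$ satisfy $\rho^2+\tau^2=1$. For bounded measurable $f\ge0$,
$$
\mathbb E\log\mathbb E\big[f(\rho Z+\tau Z')\mid Z\big]\ \ge\ \tau^{-2}\log\mathbb E\big[f(Z)^{\tau^2}\big]. \tag{B.1}
$$

The second selects a good function from a countable list. The gradients in the list may be arbitrarily large, so maximizing a penalized noisy value would not give a bound in expectation. We first project the data onto the parameter set in a metric adapted to the list.

**Lemma B.1.** *Let $G_k$, $k=(k_1,k_2)\in\mathbb N^2$, be affine functions such that $G_k\ge\delta\|G_k\|$ and $\inf_kG_k>0$ at every point of $\Theta^\delta$. Put $p_k=2\sqrt{\log(ek_1k_2)}$, and let $y'\sim\mathcal N(\theta,\sigma^2I)$. There is an index $\hat k$, measurable in $y'$ and the list, such that for every $\theta\in\Theta^\delta$ and every $k$,*
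$$
\mathbb E_\theta\,G_{\hat k}(\theta)\le(1+72\,\sigma p_k/\delta)\,G_k(\theta).
$$

*Proof.* Let $u_k$ be the unit vector along the gradient of $G_k$, or zero if $G_k$ is constant. Define the continuous function
$$
D(\vartheta)=\sup_k\big(|\langle u_k,y'-\vartheta\rangle|/\sigma-p_k\big)_+ .
$$
Since $\sum_ke^{-p_k^2/2}=e^{-2}\big(\sum_{j\ge1}j^{-2}\big)^2<1$, a union bound gives $\mathbb P(D(\theta)>s)\le e^{-s^2/2}$. Hence $R=1+D(\theta)$ satisfies $\mathbb ER^2\le6$.

Fix a dense sequence in $\Theta^\delta$. Let $\hat\theta$ be its first point with $D(\hat\theta)\le1+\inf_{\Theta^\delta}D$. Then $D(\hat\theta)\le R$, so
$$
|G_k(\hat\theta)-G_k(\theta)|\le2\sigma(p_k+R)\,\|G_k\|\qquad\text{for all }k. \tag{B.2}
$$

Define the scores $S_k=G_k(\hat\theta)+2\sigma p_k\|G_k\|$. As $p_k\ge2$, we have $S_k\ge(\delta+4\sigma)\|G_k\|$. Put $a=\sigma/(\delta+4\sigma)\le\min(1/4,\sigma/\delta)$. In a fixed enumeration, let $\hat k$ be the first index with $S_{\hat k}\le(1+a)\inf_kS_k$.

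By (B.2), for every $k$,
$$
G_{\hat k}(\theta)\le S_{\hat k}+2\sigma R\|G_{\hat k}\|\le(1+2aR)(1+a)S_k\le(1+4aR)S_k .
$$
By (B.2) again, and since $\|G_k\|\le G_k(\theta)/\delta$,
$$
S_k\le G_k(\theta)+\sigma(4p_k+2R)\|G_k\|\le(1+5\sigma p_kR/\delta)\,G_k(\theta).
$$
The product of the two factors is at most $1+12\sigma p_kR^2/\delta$. Taking expectations completes the proof. ∎

### B.3. Proof of Theorem 4.2

If $\mu$ is constant on $\mathcal M$, take both certificates equal to that constant. Otherwise $\omega_r>0$ for large $r$, and Lemma 2.4 shows that $\omega_0>0$ on $\Theta^\delta$.

**Step 1: the list often contains good certificates.** Fix $\theta\in\Theta^\delta$ with $\mathbb E_\theta|\mathcal I|<\infty$, and choose $\mu^*$ with $(\theta,\mu^*)\in\mathcal M$. Each listed halfspace is given by a lower certificate, is given by an upper certificate, or does not involve $\mu$.

Let $\hat L$ be the largest value at $\theta$ of a listed lower certificate, or $-\infty$ if there is none. Define $\hat U$ symmetrically. Then $\hat L\le\mu^*\le\hat U$, and
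$$
(\theta,\mu)\in\textstyle\bigcap_jH_j\iff\hat L\le\mu\le\hat U .
$$
Put
$$
\mu^-=\sup\{\mu:\mathbb P_\theta(\hat L\ge\mu)\ge\beta\},\qquad
\mu^+=\inf\{\mu:\mathbb P_\theta(\hat U\le\mu)\ge\beta\}.
$$

For $\mu\in(\mu^-,\mu^*]$, only a lower certificate can exclude $(\theta,\mu)$, and this happens with probability at most $\beta$. The same holds on $[\mu^*,\mu^+)$ with upper certificates. By Lemma 4.4, $\mathbb P_\theta(\mu\in\mathcal I)\ge1-\alpha-\beta$ for all $\mu\in(\mu^-,\mu^+)$. Integrating over $\mu$ gives
$$
\mu^+-\mu^-\le\frac{\mathbb E_\theta|\mathcal I|}{1-\alpha-\beta}. \tag{B.3}
$$
In particular, $\mu^\pm$ are finite. By one-sided continuity of distribution functions,
$$
\mathbb P_\theta(\hat L\ge\mu^-)\ge\beta,\qquad\mathbb P_\theta(\hat U\le\mu^+)\ge\beta. \tag{B.4}
$$

**Step 2: the rule.** As in Section 3, split the observation of precision $1+\epsilon$ into independent parts
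$$
y_0\sim\mathcal N(\theta,\rho^2I),\qquad y'\sim\mathcal N(\theta,\sigma^2I),\qquad \rho^2=\frac{2}{2+\epsilon},\quad\sigma^2=\frac2\epsilon .
$$
Let $\tau^2=1-\rho^2\ge\epsilon/3$. For $j=1,2,\dots$, run the method on $y_0+\tau\zeta_j$ with a fresh seed, where the $\zeta_j$ are independent standard Gaussian vectors. Each run has the same law as a run on $y$.

Write the lower certificates from successive runs as a sequence $g_1^-,g_2^-,\dots$, using $N$ places per run. Fill unused places with a fixed lower certificate. Form $g_1^+,g_2^+,\dots$ in the same way.

By Lemma 2.4, the functions $G_k=g^+_{k_2}-g^-_{k_1}$ satisfy the hypotheses of Lemma B.1. They are independent of $y'$. The rule returns the pair of certificates selected by that lemma, and it does not depend on $\theta$.

**Step 3: a good pair appears early.** Let $J^-$ be the first run with $\hat L\ge\mu^-$, and let $J^+$ be the first run with $\hat U\le\mu^+$. Let $f(w)$ be the probability, over the seed, that a run on data $\theta+w$ has $\hat L\ge\mu^-$. Since $0\le f\le1$, (B.4) gives
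$$
\mathbb E f(Z)^{\tau^2}\ge\mathbb Ef(Z)\ge\beta .
$$
Given $y_0=\theta+\rho Z$, the index $J^-$ is geometric with success probability $q=\mathbb E[f(\rho Z+\tau Z')\mid Z]$. By Jensen's inequality and (B.1),
$$
\mathbb E\log J^-\le\mathbb E\log(1/q)\le\tau^{-2}\log(1/\beta).
$$
The same bound holds for $J^+$.

There is therefore a random index $k^*$, determined by the runs, with $k_1^*\le NJ^-$, $k_2^*\le NJ^+$ and $G_{k^*}(\theta)\le\mu^+-\mu^-$. It satisfies
$$
\mathbb Ep_{k^*}\le2\sqrt{1+2\log N+(6/\epsilon)\log(1/\beta)}\le2\sqrt{(7/\epsilon)\log(N/\beta)} .
$$

**Step 4: conclusion.** Apply Lemma B.1 conditionally on the runs, with $k=k^*$, and take expectations:
$$
\mathbb E_\theta G_{\hat k}(\theta)\le\Big(1+\frac{144\sqrt{14}\,\sqrt{\log(N/\beta)}}{\epsilon\,\delta}\Big)(\mu^+-\mu^-).
$$
Together with (B.3), this proves the theorem with $C=540$. ∎

### B.4. Proof of Theorem 4.1

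**Lower bound.** Given a valid method with budget $N$, let $G=g^+-g^-$ be the gap from Theorem 4.2. It is affine, and it is determined by an observation of precision $1+\epsilon$ and independent randomness. Under $\pi$, the conditional expectation of $G(\theta)$ given these is $G(m_{1+\epsilon})$. This is at least $\omega_0(m_{1+\epsilon})$ by Lemma 2.4. Hence
$$
\Omega_\pi(1+\epsilon)\le\mathbb E\,G(\theta)\le\frac{\Lambda}{1-\alpha-\beta}\int\mathbb E_\theta|\mathcal I|\,d\pi .
$$

**Upper bound.** With probability $\alpha-\beta$, report the empty set. Otherwise, report the posterior-optimized interval with miscoverage level $\beta$ and $t=1-\epsilon$. This method is valid and has budget two.

Here $r=z_{\beta/2}/\sqrt\epsilon\le\sqrt{2\log(1/\beta)/\epsilon}$, so $1+r/\delta\le\Lambda$. Since $\beta\le1/4$, we also have $\kappa_\beta\le1+\beta$. Finally, $m_t\in\Theta^\delta$. By Theorem 3.1 and Lemma 2.4, the average length is at most
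$$
(1-\alpha+\beta)(1+\beta)\,\Lambda\,\Omega_\pi(1-\epsilon)\le(1-\alpha+2\beta)\,\Lambda\,\Omega_\pi(1-\epsilon). \qquad∎
$$

### B.5. Proof of Corollary 4.3

The lower bound follows by applying Theorem 4.1 to each prior on $T$.

For the upper bound, consider the method of Appendix B.4 built from a prior $\pi$ on $T$. In the notation of (A.2), put
$$
f_\pi(\theta)=(1-\alpha+\beta)\,\kappa_\beta\,\mathbb E_\theta M(\theta).
$$
This bounds the expected length at $\theta$. Moreover, $\int f_\pi\,d\pi\le A\int\ell\,d\pi$, where $A=(1-\alpha+2\beta)\Lambda\rho_{1-\epsilon}$.

Each $f_\pi$ is continuous on $T$. Indeed, $m_t$ lies in the compact convex hull of $T$, where $\omega_r$ is bounded. The value $M(m_t)=\omega_r(m_t)$ and the gradient of $M$, whose norm is at most $\omega_r(m_t)/r$, are therefore bounded. The law of $y_1$ is continuous in $\theta$ in total variation.

Let $A'>A$, and suppose that no finite convex combination of the $f_\pi$ lies in the open convex set $\{f\in C(T):f<A'\ell\}$. The Hahn–Banach theorem then gives a nonzero measure separating the two sets. This measure is nonnegative, because the open set is closed under subtracting nonnegative functions. Normalize it to a probability measure $\pi_0$. Then $\int f_\pi\,d\pi_0\ge A'\int\ell\,d\pi_0$ for every $\pi$, which fails for $\pi=\pi_0$.

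So some finite convex combination lies below $A'\ell$. Choosing among the corresponding methods at random gives a valid method with budget two. Now let $A'\downarrow A$. ∎

## Appendix C. Proofs in Section 6

### C.1. Proof of Proposition 6.1

With probability at least $1-\alpha$, both $0\in\mathcal B_\eta$ and $\lambda(0,y)\le Q_0(1-\alpha+\eta)$. On this event, (1.2) accepts $\mu=0$.

The least squares fit $y_+$ then also lies in $\mathcal B_\eta$. Its functional value $\sum_i(y_i)_+$ has LLR zero and is accepted as well. Since $n^{-1}\sum_i(y_i)_+\to1/\sqrt{2\pi}$ in probability, the first claim follows.

The second claim follows from Theorem 3.1, because $\omega_r\le2r\sqrt n$. ∎

### C.2. Proof of Proposition 6.2

In part 1, $\Lambda\to1$ for fixed $\epsilon$ and $\beta$. Apply Theorem 4.1 and (6.1), and then let $\epsilon,\beta\to0$.

For part 2, we use unbiased polynomial estimation, as in [8]. Put
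$$
V=\sum_i\big(4-\tfrac92y_i^2+\tfrac12y_i^4\big).
$$
The $i$th term has mean $1-\frac32\theta_i^2+\frac12\theta_i^4=1-|\theta_i|+d_i$, where
$$
d_i=\tfrac12|\theta_i|\,(|\theta_i|-1)^2(|\theta_i|+2)\ge0 .
$$
Its variance is a polynomial of degree six in $\theta_i$, so it is at most $C_1(1+d_i^{3/2})$ for an absolute constant $C_1$. Let $d=\sum_id_i$. For every $\theta$ and every $A\ge1$, Chebyshev's inequality gives
$$
\mathbb P_\theta\big(V<n-\|\theta\|_1-A\sqrt n\big)\le\frac{C_1(n+d^{3/2})}{(d+A\sqrt n)^2}\le C_1\big(A^{-2}+A^{-1/2}\big).
$$
Choose $A=A(\alpha)$ so that the right side is at most $\alpha$.

If the input model is contained in the cross-polytope, report $\{\mu:|\mu|\le V/\sqrt n+\delta+A\}$ and list the $2^{n+1}$ facets. Otherwise, report $\mathbb R$ with an empty list. This method is valid and has budget $2^{n+1}$.

At $\theta\in\{\pm1\}^n$, the statistic $V$ has mean zero and variance at most $C_1n$. The expected length is therefore at most $2(\delta+A+\sqrt{C_1})$. Comparison with (6.1) gives the sharpness claim. ∎

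### C.3. Proof of Proposition 6.4

**Part 1.** For $|\mu|\le\sqrt n$,
$$
\lambda(\mu,y)=(\|y\|-\sqrt n+|\mu|)_+^2-(\|y\|-\sqrt n)_+^2 .
$$
This is nondecreasing in $\|y\|$. It is strictly increasing for $\|y\|\ge\sqrt n$ when $\mu\ne0$.

Every point in the slice at $\mu$ has $\|\theta\|^2\le n-|\mu|\sqrt n$. At such a point, $\|y\|^2$ has variance at most $6n$. By Chebyshev's inequality, its $(1-\alpha+\eta)$-quantile is at most
$$
2n-|\mu|\sqrt n+\sqrt{6n/(\alpha-\eta)} .
$$
The observed value is $\|y\|^2=2n+O_P(\sqrt n)$. Hence all accepted values satisfy $|\mu|=O_P(1)$.

**Parts 2 and 3.** A halfspace $\{\langle v,\theta\rangle+s\mu\le c\}$ that contains $\mathcal M$ has $c\ge\sqrt n\max(\|v\|,|s|)$. If it excludes a point $(\theta,\mu)$ with $|\mu|\le\sqrt n/10$, then
$$
\langle v,\theta\rangle>0.9\sqrt n\,\|v\| .
$$
This spherical cap has $\pi$-measure at most $1.8^{-n}$. To see this, note that the part of $\mathbb B$ in the corresponding cone lies in the ball of radius $1/1.8$ centered at $v/(1.8\|v\|)$.

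Let $E$ be the event that $\theta$ belongs to one of the at most $N$ caps determined by $(y,\xi)$. The joint law of $(\theta,y)$ has density
$$
2^{n/2}\exp\big(\|y\|^2/4-\|y-\theta\|^2/2\big)
$$
with respect to $\pi\otimes\mathcal N(0,2I)$. The exponent is $O_P(\sqrt n)$, so this density is at most $2^{n/2}e^{n/10}$ with probability tending to one. Under the product law, $\theta$ is independent of the caps. Therefore
$$
\mathbb P(E)\le o(1)+N\big(\sqrt2\,e^{1/10}/1.8\big)^n\le o(1)+0.96^{\,n}\longrightarrow0 .
$$

For a valid method, average Lemma 4.4 over $\pi$. This gives $\mathbb P(\mu\in\mathcal I)\ge1-\alpha-\mathbb P(E)$ for every $|\mu|\le\sqrt n/10$. Integrating over $\mu$ proves part 2.

For a method as in part 3, take $\mu=\sqrt n/10$. The right side of Lemma 4.4 then has $\pi$-average tending to zero. Hence there are points $\theta_n$ for which the coverage at $(\theta_n,\sqrt n/10)$, in the corresponding one-point extension, tends to zero. ∎
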